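# Finding and Testing Optimal Priority k-Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A priority $k$-histogram describes a function on $[n]$ by $k$ intervals with values, where later intervals overwrite earlier ones. We ask how long it takes to find the priority $k$-histogram closest to a distribution in the $\ell_2$ distance. For disjoint intervals, a classical dynamic program does this in polynomial time. We show that with overlaps the complexity is quasi-polynomial: time $n^{O(\log n)}$ suffices, and time $n^{o(\log n)}$ is impossible under the Exponential Time Hypothesis.

We also give a $(1+\epsilon)$-approximation in time $\mathrm{poly}(n)/\sqrt\epsilon$, and show that the exponent of $\epsilon$ is optimal under the Strong Exponential Time Hypothesis. Finally, we learn and test priority $k$-histograms from $O(\epsilon^{-2})$ samples, and prove a conditional lower bound on the running time of every tester.

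## 1. INTRODUCTION

A histogram summarizes a large data set by a few intervals and one value for each. The standard measure of its quality is the sum of squared errors, and a histogram that minimizes this sum is called *v-optimal*. For disjoint intervals, v-optimal histograms can be computed in time $O(n^2k)$ [JKM+98].

Indyk, Levi and Rubinfeld [ILR12] showed how to approximate v-optimal histograms from samples. Their greedy algorithm lays intervals on top of one another, so it produces a *priority* histogram. However, its error is compared only with that of the best histogram with $k$ *disjoint* intervals. This suggests a question: **can one find the best priority $k$-histogram, or test whether a distribution is one?**

The two representations differ in size by a factor of about two at most, so one might expect them to behave alike. We show that computationally they do not.

### 1.1 Two kinds of histograms

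Both kinds are given by at most $k$ intervals $I_1,I_2,\ldots\subseteq[n]$ with values $v_1,v_2,\ldots$

1. In a *tiling $k$-histogram* the intervals partition $[n]$, and $H=v_j$ on $I_j$.
2. In a *priority $k$-histogram* the intervals are arbitrary. A point gets the value of the last interval that contains it, and gets $0$ if there is none.

A priority $k$-histogram has at most $2k+1$ constant pieces. It saves space because one value can serve many pieces that are far apart.

### 1.2 Results

Let $\mathrm{OPT}_k(p)$ be the least value of $\|p-H\|_2^2$ over priority $k$-histograms $H$.

In Section 3 we find an optimal $H$ in time $n^{O(\log n)}$, and a $(1+\epsilon)$-approximation in time $O(k^2n^4/\sqrt\epsilon)$. With one extra interval, error at most $\mathrm{OPT}_k(p)$ is attainable in polynomial time. From $O(\epsilon^{-2})$ samples, we attain error $\mathrm{OPT}_k(p)+\epsilon$ with $k$ intervals, in time independent of $n$.

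In Section 4 we give an $\ell_2$ tester that uses $O(\epsilon^{-2})$ samples. We show that a tester with running time $O((n+1/\epsilon)^c)$, for $c$ below the matrix multiplication exponent $\omega$, would beat the Nešetřil–Poljak bound for clique detection.

Section 5 contains the main result. Under the Exponential Time Hypothesis (ETH), $\mathrm{OPT}_k(p)$ cannot be computed in time $n^{o(\log n)}$. Together with Section 3, this shows that under ETH the problem is neither in P nor NP-hard. Under the strong hypothesis (SETH), the factor $\epsilon^{-1/2}$ in our approximation scheme cannot be replaced by $\epsilon^{-1/2+\delta}$, whatever polynomial in $n$ is allowed.

### 1.3 Related Work

Priority histograms appear in [TGIK02]. For tiling histograms there are fast approximation schemes [GKS06], a sample-optimal learner with $O(k)$ pieces and constant-factor error [ADH+15], and nearly tight bounds for $\ell_1$ testing [CDKL22]. To compete with a priority $k$-histogram, a tiling algorithm must be given about $2k$ intervals.

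The closest earlier work is on the *lattice histograms* of Karras and Mamoulis [KM08], whose buckets may be nested. They give approximation algorithms based on dynamic programming over quantized values. Our recurrence (1) is of this kind, and we do not claim it as new. Karras [Kar09] solves the maximum-error version exactly, and [RGH06] treats buckets from a fixed hierarchy. A value shared by distant pieces also occurs in changepoint detection with an unknown background [ZY19]. We know of no earlier subexponential exact algorithm, or hardness result, for v-optimal priority histograms on $[n]$.

Our exact algorithm uses Gusfield's bound for parametric shortest paths [Gus80], as was done for stochastic routing in [NKBM06]. The recursion in Lemma 5 is inspired by the constructions that show this bound to be tight [Car83, MS01, GR19], and by the register technique of [BC92]. Small sets of candidate means are standard in clustering [Mat00]. Our encoding of cliques by vertex lists and neighbor lists follows [ABV15]. Both lower bounds rest on a selection gadget for priority histograms, given in Lemma 4.

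## 2. PRELIMINARIES

We use $\mathrm{OPT}_k(x)$ for any nonnegative vector $x$. Normalizing $x$ to a distribution divides it by $\|x\|_1^2$. For nonempty $B\subseteq[n]$, write $x(B)=\sum_{i\in B}x_i$ and
$$\mathrm{err}(B)=\min_v\sum_{i\in B}(x_i-v)^2=\sum_{i\in B}x_i^2-\frac{x(B)^2}{|B|}.$$
The minimum is attained at the mean $\mu$, and using $v$ instead adds $|B|(\mu-v)^2$.

A *tester* receives samples from $p$. With probability at least $2/3$, it must accept if $p$ is a priority $k$-histogram, and reject if $\|p-H\|_2>\epsilon$ for every priority $k$-histogram $H$. Histograms need not sum to $1$. We assume $k\le n$ and $\epsilon\le1$, and our upper bounds count arithmetic operations.

ETH implies that 3-SAT on $N$ variables has no $2^{o(N)}$-time algorithm. SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT has no $O(2^{(1-\delta)N})$-time algorithm [IP01].

The *block* of $I_j$ is the set of points whose last interval is $I_j$. Intervals with empty blocks are discarded. Two disjoint sets *cross* if there are $a<b<c<d$ with $a,c$ in one set and $b,d$ in the other.

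**Lemma 1.** *The blocks of a priority histogram do not cross. Without changing the blocks, one can make every two intervals disjoint or nested, with the inner one later. Conversely, any $k$ disjoint, nonempty, noncrossing sets are the blocks of a priority $k$-histogram.*

*Proof.* Shrink each interval to the smallest interval containing its block. The blocks do not change. An interval later than $I_j$ contains no point of the block of $I_j$, which rules out crossings. In particular it contains neither endpoint of $I_j$, so it lies inside $I_j$ or is disjoint from it.

For the converse, take the smallest interval around each set, and order the intervals by their left endpoints. If a later interval contained a point of an earlier set, the two sets would cross. □

Let $F(a,b,j,v)$ be the least error on $[a,b]$ obtainable by laying at most $j$ subintervals over the constant $v$. It is $0$ when $[a,b]$ is empty. For $j\ge1$ let $G(a,b,j)=\min_vF(a,b,j-1,v)$. Then $\mathrm{OPT}_k(p)=F(1,n,k,0)$. By Lemma 1, the point $b$ is either uncovered or the right end of an outermost interval. Hence
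$$F(a,b,j,v)=\min\Big\{F(a,b-1,j,v)+(p_b-v)^2,\ \min_{\substack{a\le c\le b\\ 1\le h\le j}}\big(F(a,c-1,j-h,v)+G(c,b,h)\big)\Big\}.\tag{1}$$
If values are restricted to a finite set $V\ni0$, then (1) finds the best histogram in time $O(k^2n^3|V|)$.

## 3. OPTIMAL PRIORITY k-HISTOGRAM

The values of an optimal histogram are means of blocks, and there are exponentially many possible blocks. We avoid listing them by keeping only the extreme points of a planar set.

**Theorem 1.** *Algorithm 1 finds an optimal priority $k$-histogram using $n^{O(\log n)}$ operations on numbers of polynomial length.*

**Algorithm 1: Optimal priority $k$-histogram**

1. For $j=1,\ldots,k$ and each interval $[a,b]$, do Steps 2–4.
2. Form a graph on triples $(y,h,e)$ with $a-1\le y\le b$, $0\le h<j$ and $0\le e\le n$. It has two kinds of edges:
   - $(y,h,e)\to(y+1,h,e+1)$, labeled $(p_{y+1}^2,\,p_{y+1})$;
   - $(y,h,e)\to(y',h',e)$ for $y'>y$ and $h'>h$, labeled $(G(y+1,y',h'-h),\,0)$.
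3. For all $h,e$, compute the convex hull of the label sums $(\alpha,\beta)$ of the paths from $(a-1,0,0)$ to $(b,h,e)$.
4. Set $G(a,b,j)$ to the least value of $\alpha-\beta^2/e$ at a vertex of one of these hulls. When $e=0$, use $\alpha$.
5. Compute $F(1,n,k,0)$ by (1), and trace back the choices.

*Proof.* The paths in Step 3 are the ways of unfolding (1) for $F(a,b,j-1,v)$. Here $h$ counts intervals and $e$ counts uncovered points. A path costs $\alpha-2\beta v+ev^2$, and minimizing over $v$ gives the expression in Step 4. For fixed $e$ this expression is concave in $(\alpha,\beta)$, so it is minimized at a vertex of the hull.

The graph has $\nu=O(n^3)$ vertices, and its paths have at most $n$ edges. Add a loop labeled $(0,0)$ at each vertex. Let $P_i(u,u')$ be the hull of the label sums of the walks of length $2^i$ from $u$ to $u'$. Then
$$P_i(u,u')=\mathrm{conv}\bigcup_z\big(P_{i-1}(u,z)+P_{i-1}(z,u')\big).$$
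The Minkowski sum of two polygons has at most as many vertices as the two together. So $P_i(u,u')$ has at most $(2\nu)^i$ vertices. All these polygons, with a walk for each vertex, can be computed in time polynomial in this bound. Take $i=\lceil\log_2n\rceil$.

If $D$ is a common denominator of $p$, every value of $G$ is a multiple of $1/(n!\,D^2)$. This bounds the lengths of the numbers. □

### 3.1 Improving the Running Time

A small relaxation of either the error or the number of intervals gives polynomial time.

**Theorem 2.** *A priority $k$-histogram with error at most $(1+\epsilon)\mathrm{OPT}_k(p)$ can be found in time $O(k^2n^4/\sqrt\epsilon)$. A priority $(k+1)$-histogram with error at most $\mathrm{OPT}_k(p)$ can be found in time $O(k^2n^{9/2})$.*

*Proof.* Let $T=\lceil\sqrt{8/\epsilon}\rceil$. Put $0$ and all entries of $p$ in $V$. For every two consecutive distinct values $y<z$ in the sorted list of entries, add
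$$y+(z-y)(i/T)^2\quad\text{and}\quad z-(z-y)(i/T)^2,\qquad 0\le i\le T.$$
Then $|V|=O(n/\sqrt\epsilon)$.

Consider a block $B$ of an optimal histogram whose mean $\mu$ is not in $V$, so that $y<\mu<z$ for such a pair. No entry lies strictly between $y$ and $z$. Thus $\sum_{i\in B}(p_i-y)(p_i-z)\ge0$, which says that
$$\mathrm{err}(B)\ge|B|(\mu-y)(z-\mu).$$
By symmetry, assume $\mu=y+\theta(z-y)$ with $\theta\le1/2$. The index $i=\lfloor T\sqrt\theta\rfloor$ gives $v\in V$ with $|\mu-v|\le2\sqrt\theta(z-y)/T$. Therefore
$$|B|(\mu-v)^2\le 8\,\mathrm{err}(B)/T^2\le\epsilon\,\mathrm{err}(B).$$
Running (1) over $V$ proves the first claim.

For the second claim, take $\epsilon=1/n$ and then correct the point of largest error with a singleton interval. The error is at most $(1-1/n)(1+1/n)\mathrm{OPT}_k(p)$. □

### 3.2 Working from Samples

**Theorem 3.** *There is an algorithm that takes $O(\epsilon^{-2})$ samples and, with probability at least $2/3$, outputs a priority $k$-histogram $H$ with $\|p-H\|_2^2\le\mathrm{OPT}_k(p)+\epsilon$. Its running time is $O(\epsilon^{-2}(k^{7/2}+\log(1/\epsilon)))$.*

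The proof uses the next lemma, which sharpens the argument about lowering values in [ILR12, Lemma 2].

**Lemma 2.** *Let $0<\delta\le1$, and let a distribution $q$ be given by its $s$ nonzero entries, sorted by position. In time $O(s+k^{7/2}\delta^{-2})$ one can find a priority $k$-histogram $H$ with $\|q-H\|_2^2\le\mathrm{OPT}_k(q)+\delta$.*

*Proof.* Let $\eta=\sqrt{\delta/(4k)}$. Greedily cut $[n]$ into $O(1/\eta)$ intervals, called cells, each of which is a single point or has mass at most $\eta$.

Let $H^*\ge0$ be optimal. In each cell, mark a point where $H^*$ is smallest. Replace each interval of $H^*$ by the union of the cells whose marks it contains. This lowers $H^*$ to its minimum on each cell. At most $2k$ cells are affected, and none is a single point.

For $0\le a\le b$ we have $(q_i-a)^2-(q_i-b)^2\le q_i^2$. Indeed, the left side is nonpositive if $a\ge q_i$, and otherwise $(q_i-a)^2\le q_i^2$. So the error grows by at most $2k\eta^2=\delta/2$.

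Next, replace the value of each block $B$ by its mean $\mu$, and round down to $V=\{\delta j^2/8:j=0,1,\ldots\}\cap[0,1]$. The rounded value $v$ satisfies $\sqrt\mu-\sqrt v\le\sqrt{\delta/8}$. Hence $|B|(\mu-v)^2\le\delta q(B)/2$, and these losses sum to at most $\delta/2$.

It therefore suffices to run (1) over $V$, with cells in place of points. This takes time $O(k^2\eta^{-3}\delta^{-1/2})$. □

**Proof of Theorem 3.** The empirical distribution $q$ of $s$ samples satisfies $\mathrm E\|p-q\|_2^2\le1/s$. So with $s=O(\epsilon^{-2})$, we have $\|p-q\|_2\le\epsilon/20$ with probability at least $2/3$. Sort the samples and apply Lemma 2 with $\delta=\epsilon/2$.

Both the output and the optimal histogram for $p$ are within distance $2$ of $q$. For each of them, the squared distances to $p$ and to $q$ thus differ by at most $\epsilon/4$. □

## 4. TESTING WHETHER A DISTRIBUTION IS A PRIORITY k-HISTOGRAM

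**Theorem 4.** *There is a tester with sample complexity $O(\epsilon^{-2})$ and running time $O(k^{7/2}\epsilon^{-4})$.*

*Proof.* Take enough samples that $\|p-q\|_2\le\epsilon/4$ with probability at least $2/3$. Apply Lemma 2 with $\delta=\epsilon^2/16$, and accept if $\|q-H\|_2\le\epsilon/2$. If $p$ is a priority $k$-histogram, then $\|q-H\|_2^2\le\epsilon^2/8$ and we accept. If we accept, then $\|p-H\|_2<\epsilon$. □

### 4.1 Lower Bound

Given all of $p$, one recognizes a tiling $k$-histogram by counting its jumps. The next theorem shows that priority histograms are unlikely to be as easy. It does not match the running time in Theorem 4.

**Theorem 5.** *Suppose a tester runs in time $O((n+1/\epsilon)^c)$ for all $k$, where $c\ge1$. Then, for every fixed $t$, a randomized algorithm detects $3t$-cliques in $N$-vertex graphs in time $\tilde O(N^{c(t+2)})$. This holds even if the tester is given $p$ explicitly.*

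For $c<\omega$ and large $t$, this would beat the $N^{\omega t+o(1)}$ bound of [NP85].

We build distributions from *words*. Each position of a word has a letter and a real *offset*, which is $0$ unless stated otherwise. A partition of the positions is *legal* if its blocks do not cross and each block contains only one letter. Define
$$\kappa(w)=\min_{\Pi\text{ legal}}\Big(|\Pi|+\sum_{B\in\Pi}\mathrm{err}(B)\Big),$$
where $\mathrm{err}$ is computed on the offsets. Clearly $\kappa(w)\le|w|$. Deleting positions keeps a partition legal and does not increase its cost.

Number the letters $1,2,\ldots$ Let $x^w$ be the vector whose $i$-th entry is the letter at position $i$ plus its offset.

**Lemma 3.** *Suppose the squared offsets of $w$ sum to at most $1/100$. If $k<\lfloor\kappa(w)\rfloor$, then $\mathrm{OPT}_k(x^w)>1/4$. If $k=\lfloor\kappa(w)\rfloor$, then $\mathrm{OPT}_k(x^w)=\kappa(w)-k$.*

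*Proof.* Every legal partition has total error at most $1/100$. Hence $\lfloor\kappa(w)\rfloor$ is the least number of blocks in a legal partition, and $\kappa(w)$ is attained with that many blocks. A histogram that leaves a point uncovered, or puts two different letters in one block, has error at least $0.8^2/2>1/4$. Both claims now follow from Lemma 1. □

We next build a word that behaves like a free choice among nonempty words $S_1,\ldots,S_s$, called *slots*. Let $T=\max_i|S_i|$. A *guard* is a word $(\mathtt{abc})^T$ on three letters of its own. A bar denotes reversal.

Take guards $A_1,\ldots,A_{s-1}$ and $D_2,\ldots,D_s$. Let $A_s$, $D_1$ and $D_{s+1}$ be empty, and form the concatenation
$$\mathrm{Sel}(S_1,\ldots,S_s)=\prod_{i=1}^s A_i\,S_i\,\bar D_i\,D_{i+1}\,\bar A_i .$$
It has length at most $13sT$ and uses fewer than $6s$ guard letters.

**Lemma 4.** *Let $\Sigma=\mathrm{Sel}(S_1,\ldots,S_s)$, and suppose its guard letters do not occur in $X$, $Y$ or any $S_i$. Then*
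$$\kappa(\Sigma)=(s-1)(7T+2)+\sum_i\kappa(S_i),$$
$$\kappa(X\Sigma Y)-\kappa(\Sigma)=\min_i\big(\kappa(XS_iY)-\kappa(S_i)\big).$$

*Proof.* It suffices to prove
$$\kappa(X\Sigma Y)=(s-1)(7T+2)+\min_i\Big(\kappa(XS_iY)+\sum_{j\ne i}\kappa(S_j)\Big),\tag{2}$$
since the first claim is the case of empty $X$ and $Y$.

Fix a legal partition of $X\Sigma Y$. Call a guard $g$ *closed* if some block meets both $g$ and $\bar g$. By Fact 1 below, the letters of a closed guard occupy at least $3T$ blocks. The letters of any other guard occupy at least $4T+2$ blocks.

The guards $A_i$ and $D_{i+1}$ cannot both be closed, because their blocks would cross. So the number of closed guards is $s-1-y$ for some $y\ge0$. Guard letters therefore occupy at least
$$(s-1)(7T+2)+y(T+2)$$
blocks.

Call $S_i$ *sealed* if $A_i$ or $D_i$ is closed. These two guards also cannot both be closed, so exactly $y+1$ slots are unsealed. Between $A_i$ and $\bar A_i$, and between $D_i$ and $\bar D_i$, the only positions without guard letters are those of $S_i$. Hence a block that meets a sealed slot lies inside it.

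Choose an unsealed slot $S_i$. The blocks in a sealed slot $S_j$ cost at least $\kappa(S_j)$. The remaining non-guard blocks cost at least $\kappa(XS_iY)$, as one sees by deleting the other $y$ unsealed slots. Each of these $y$ slots has $\kappa(S_j)\le T$, which the term $y(T+2)$ pays for. This proves "$\ge$" in (2).

For "$\le$", fix $i$. Close $A_1,\ldots,A_{i-1},D_{i+1},\ldots,D_s$ by pairing mirror positions, which takes $3T$ blocks per guard. The stretches from $g$ to $\bar g$ for these guards are pairwise disjoint and avoid $S_i$. For every other guard $g$, partition $g$ and $\bar g$ separately into $2T+1$ blocks each. Partition each $S_j$ with $j\ne i$ optimally on its own, and partition $XS_iY$ optimally. No two of these blocks cross. □

**Fact 1.** *For $g=(\mathtt{abc})^T$ we have $\kappa(g)=\kappa(\bar g)=2T+1$ and $\kappa(g\bar g)=3T$.*

*Proof.* For the upper bounds, put the $\mathtt a$'s of $g$ in one block and leave the other positions as singletons. In $g\bar g$, pair mirror positions.

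For the lower bounds, call two consecutive elements of a block a *link*. The number of blocks is the length minus the number of links. The sets of gaps (pairs of adjacent positions) spanned by two links are nested or disjoint. Give each gap to the shortest link that spans it, if there is one. Every link gets at least its leftmost gap.

Read the letters as $0,1,2$ modulo $3$. The differences across the gaps given to a link sum to $0$, because this link and all links inside it join equal letters.

In $g$ all $3T-1$ differences equal $1$. So each link gets at least three gaps, and there are at most $T-1$ links. In $g\bar g$ only one of the $6T-1$ differences is $0$. So all links but at most one get at least two gaps, and there are at most $3T$ links. □

**Proof of Theorem 5.** Use letters $(\pi,i,v)$, where $\pi\in\{12,23,13\}$, $i\in[t]$ and $v$ is a vertex. For a tuple $a\in[N]^t$, define two words:

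- $\Lambda_\pi(a)=(\pi,1,a_1)\cdots(\pi,t,a_t)$.
- $\Gamma_\pi(a)$ lists, for $i=t,\ldots,1$ in this order, all letters $(\pi,i,v)$ with $v$ adjacent to every vertex of $a$.

If $a$ forms a $t$-clique, set
$$S^1(a)=\Lambda_{13}(a)\Lambda_{12}(a),\qquad S^2(a)=\Gamma_{12}(a)\Lambda_{23}(a),\qquad S^3(a)=\Gamma_{23}(a)\Gamma_{13}(a).$$
Otherwise let $S^j(a)$ be a single dummy letter $\#_j$. No letter repeats within one of these words, so $\kappa(S^j(a))=|S^j(a)|$.

In $S^1(a)S^2(a')S^3(a'')$ each letter occurs at most twice, and the pairs of equal letters do not cross. Thus $\kappa$ of this word is its length minus the number of pairs. There are at most $3t$ pairs, with equality exactly when $a,a',a''$ together form a $3t$-clique.

For each $j$, combine the $N^t$ words $S^j(a)$ into one word $\Sigma_j$ by an $N$-ary tree of Sel operations of depth $t$. The guard letters at a node depend only on $j$ and the depth of the node, and are otherwise distinct. The word $w=\Sigma_1\Sigma_2\Sigma_3$ has length $n=O(N^{t+1})$ and uses $\sigma=O(N)$ letters.

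Apply Lemma 4 from the roots downward. Each application discards the siblings of the chosen subtree, so the next guard letters occur nowhere else. We get $\kappa(w)\ge k$, where $k=\sum_j\kappa(\Sigma_j)-3t$, with equality exactly when the graph has a $3t$-clique. The first formula of Lemma 4 computes $k$.

Let $p=x^w/\|x^w\|_1$ and $\epsilon=1/(2n\sigma)$. By Lemma 3, $p$ is a priority $k$-histogram if there is a clique, and is $\epsilon$-far from every such histogram otherwise. Finally, $n+1/\epsilon=O(N^{t+2})$, and a sample from $p$ can be generated in expected polylogarithmic time. □

## 5. LOWER BOUND FOR THE OPTIMAL HISTOGRAM

We now prove lower bounds that match Theorems 1 and 2.

**Theorem 6.**

1. *Under ETH, $\mathrm{OPT}_k(p)$ cannot be computed in time $n^{o(\log n)}$, even when the probabilities are fractions of $O(\log^2n)$ bits.*
2. *Under SETH, there is no $\delta>0$ for which a $(1+\epsilon)$-approximation can be computed in time $\epsilon^{-1/2+\delta}$ times a polynomial in the input length.*
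3. *Computing the VC dimension of an explicit set system, whose decision version is LOGNP-complete [PY96], reduces in polynomial time to computing $\mathrm{OPT}_k(p)$.*

The idea is that the value of one long interval can encode a witness of about $\log^2n$ bits, and each place where this interval is visible helps to check the witness. The error of its block contains the term $-x(B)^2/|B|$. We must cancel this square using only local costs, and the next lemma shows how.

Fix an integer $W\ge1$ and let $R=16W$. Consider sequences $\rho=(r_1,\ldots,r_{2^j})$ with entries in $\{0,\ldots,W\}$. For $j\ge1$, let $\rho'$ be the first half of $\rho$, and let $\rho''$ be the second half *reversed*.

A sequence of length $1$ is *regular* and has no digits. A longer sequence is *regular with digits $d_1,\ldots,d_j$* if $\rho'$ is regular with digits $d_1,\ldots,d_{j-1}$ and $\rho''=\rho'+d_j$ entrywise. By induction, regular sequences have these properties:

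- Translating a regular sequence preserves its digits, and the digits determine the sequence up to translation.
- We have $d_i=r_{2^i}-r_1$.
- Every entry is $r_1$ plus the sum of a subset of the digits.

**Lemma 5.** *For each $j$ there are a linear form $Z$ and a quadratic form $Q$, with integer coefficients, such that:*

1. *Every monomial of $Q$ has the form $r_i^2$ or $r_ir_{i+1}$. The absolute values of the coefficients sum to at most $R^j$ in $Z$ and at most $jR^{2j}$ in $Q$.*
2. *$Q(\rho)\ge Z(\rho)^2$, with equality exactly when $\rho$ is regular.*
3. *Two regular sequences have the same value of $Z$ exactly when they have the same digits.*

*Proof.* We also use an auxiliary quadratic form $U$. For $j=0$ all three forms are $0$. For $j\ge1$, let $f$ and $l$ be the first and last entries of $\rho$, and let $d=r_{2^{j-1}+1}-r_{2^{j-1}}$. Primes denote values on $\rho'$ and $\rho''$. Define
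$$Z=\tfrac R2(Z'+Z'')+l-f,$$
$$U=RU'+l^2-f^2-d^2,$$
$$Q=\tfrac{R^2}2(Q'+Q'')+R(U''-U')+d^2.$$
All monomials have the required form. The sums of the absolute values of the coefficients satisfy
$$z_j\le Rz_{j-1}+2,\qquad u_j\le Ru_{j-1}+6,\qquad q_j\le R^2q_{j-1}+2Ru_{j-1}+4.$$
By induction $z_j,u_j\le R^j-1$ and $q_j\le jR^{2j}$. This proves Item 1.

On a regular sequence $Z=\sum_id_iR^{j-i}$. Since $|d_i|\le W$ and $R>2W$, Item 3 follows.

For Item 2, set $\Delta=Q-Z^2$ and $E=U-2r_1Z$. We prove by induction that
$$\Delta=E=0\ \text{ if $\rho$ is regular},\qquad \Delta>|E|\ \text{ otherwise}.\tag{3}$$
The case $j=0$ is trivial. For $j\ge1$, put $g=Z''-Z'$ and $h=(l-f)^2-d^2$. The first entries of $\rho'$ and $\rho''$ are $f$ and $l$, so $U'=E'+2fZ'$ and $U''=E''+2lZ''$. Substituting gives
$$E=RE'-Rfg+h,$$
$$\Delta=\tfrac{R^2}2(\Delta'+\Delta'')+\tfrac{R^2}4g^2+R(E''-E')+R(l+f)g-h.$$
If $\rho$ is regular, then both halves are regular and $g=h=0$. Hence $\Delta=E=0$.

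Suppose $\rho$ is not regular. Then $\Delta'+\Delta''+g^2\ge1$. Otherwise both halves would be regular with the same digits, so they would be translates and $\rho$ would be regular.

Now use $|E'|\le\Delta'$, $|E''|\le\Delta''$, $|h|\le W^2$ and $|g|\le g^2$:
$$\begin{aligned}\Delta-|E|&\ge\big(\tfrac{R^2}2-2R\big)(\Delta'+\Delta'')+\big(\tfrac{R^2}4-3RW\big)g^2-2W^2\\&\ge16W^2(\Delta'+\Delta''+g^2)-2W^2>0.\end{aligned}$$
This proves (3). □

All three parts of Theorem 6 come from one reduction. A *box* is a product $J_1\times\cdots\times J_m$ of nonempty subsets of $\{0,\ldots,b-1\}$.

**Lemma 6.** *Let $K_1,\ldots,K_C$ be nonempty sets, each given as a union of at most $u$ boxes. Put $L=C(2^m+1)$ and $M=Cm^2b(16mb)^m$. In time polynomial in $C,u,b$ and $2^m$, one can construct a distribution $p$ on $[n]$, an integer $k$ and a rational $\tau>0$ such that:*

- *if $\bigcap_cK_c\neq\emptyset$, then $\mathrm{OPT}_k(p)\le\tau$;*
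- *otherwise, $\mathrm{OPT}_k(p)\ge\big(1+\frac1{4L^2M^2}\big)\tau$.*

*Moreover $L\le n=O(Lum^2b^2)$, and the probabilities have $O(\log(nM))$ bits.*

*Proof.* Apply Lemma 5 with $j=m$ and $W=mb$, so that $M=CmWR^m$.

**A layered graph.** For each box $J_1\times\cdots\times J_m$ of each $K_c$, build a *track* with $2^m$ layers. The vertices of layer $i$ stand for the allowed values of $r_i\in\{0,\ldots,W\}$. The only restrictions are $r_1=0$ and $r_{2^i}\in J_i$ for $i\in[m]$. Join consecutive layers completely.

Add hubs $o_0,\ldots,o_C$. Join $o_{c-1}$ to the first layer of every track of $K_c$, and join the last layers of these tracks to $o_c$. A path $P$ from $o_0$ to $o_C$ has $L$ edges. For each $c$, it chooses a box of $K_c$ and an allowed sequence $\rho^c$. Such paths exist, and the graph has $\ell=O(Lum^2b^2)$ edges.

Assign each monomial of $Z$ and $Q$ to a pair of consecutive layers that contains its variables. For a track edge $e$, let $\beta_e$ be the value of the terms of $Z$ assigned to its layers. Let $\alpha_e$ be $C$ times the value of the corresponding terms of $Q$. Edges at hubs get $\alpha_e=\beta_e=0$. Then $|\beta_e|\le M$ and $|\alpha_e|\le M^2$.

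The sums of these labels along a path satisfy
$$\alpha(P)-\beta(P)^2=C\sum_c\big(Q(\rho^c)-Z(\rho^c)^2\big)+\sum_{c<c'}\big(Z(\rho^c)-Z(\rho^{c'})\big)^2.\tag{4}$$
By Lemma 5 this is a nonnegative integer. It is $0$ exactly when all the $\rho^c$ are regular with the same digits. In that case the digit vector $(r_2,r_4,\ldots,r_{2^m})$ lies in every $K_c$.

Conversely, take a point of $\bigcap_cK_c$ as the digits of a regular sequence that starts at $0$. Its entries lie in $\{0,\ldots,W\}$, and it is allowed in some track of every $K_c$. So (4) vanishes on some path exactly when the intersection is nonempty.

**A word.** Let
$$a_e=2M^2+\alpha_e/L-\beta_e^2\in[0,3M^2].$$
Round $\sqrt{2a_e}$ down to a multiple $\gamma_e$ of $1/(6L^2M)$. Then $0\le a_e-\gamma_e^2/2\le1/(2L^2)$. Put $\theta=1/(40M\ell)$.

Use one letter for each vertex, and one more letter $*$. For an edge $e=(y,z)$, let $S_e$ be the word $y*z$ with offsets $0,\ \theta\beta_e,\ \theta\gamma_e$. Let $\Sigma_i$ be Sel of the words $S_e$ for the $i$-th layer of edges, with new guard letters for each $i$. Set
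$$w=\Sigma_1\cdots\Sigma_L\,o_C.$$
The squared offsets of $w$ sum to at most $7M^2\ell\theta^2<1/100$, and its length is $n\le39\ell+1$.

Since $\kappa(S_e)=3$, applying Lemma 4 to each layer gives
$$\kappa(w)=k_0+\min_{e_1,\ldots,e_L}\kappa(S_{e_1}\cdots S_{e_L}\,o_C).$$
Here $e_i$ ranges over the $i$-th layer of edges, and $k_0=\sum_i(\kappa(\Sigma_i)-3)$ is an integer that Lemma 4 computes.

If the chosen edges do not form a path, the word on the right has at least $L+3$ distinct letters. Its cost is then at least $L+3$.

If they form a path $P$, the word reads
$$o_0*y_1y_1*y_2y_2*\cdots*o_Co_C.$$
Grouping equal letters is legal. It gives the only legal partition with at most $L+2$ blocks, and its error is less than $1$. This error equals $\theta^2\Phi(P)$, where
$$\Phi(P)=\sum_{e\in P}\beta_e^2-\frac{\beta(P)^2}L+\sum_{e\in P}\frac{\gamma_e^2}2=2LM^2+\frac{\alpha(P)-\beta(P)^2}L-\xi_P$$
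and $0\le\xi_P\le1/(2L)$.

Set $k=k_0+L+2$. Then $\kappa(w)=k+\theta^2\min_P\Phi(P)$, and Lemma 3 gives
$$\mathrm{OPT}_k(x^w)=\theta^2\min_P\Phi(P).$$
By (4), the minimum of $\Phi$ is at most $2LM^2$ if the intersection is nonempty. Otherwise it is at least $2LM^2+1/(2L)$.

Take $p=x^w/\|x^w\|_1$ and $\tau=2LM^2\theta^2/\|x^w\|_1^2$. The entries of $x^w$ are at most $n+1$ and have the common denominator $240L^2M^2\ell$, which gives the bound on the number of bits. □

**Proof of Theorem 6.** Take a $q$-CNF formula with $N$ variables and $C=\mathrm{poly}(N)$ nonempty clauses. Split the variables into $m$ groups of size $\lceil N/m\rceil$, adding dummy variables if needed. An assignment is then a point of $\{0,\ldots,b-1\}^m$, where $b=2^{\lceil N/m\rceil}$.

The assignments that satisfy clause $c$ form a union $K_c$ of at most $m$ boxes, one for each group that can satisfy it. The formula is satisfiable exactly when $\bigcap_cK_c\ne\emptyset$.

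For Part 1, take $q=3$ and $m=\lceil\sqrt N\rceil$. Lemma 6 gives $n=2^{\Theta(\sqrt N)}$, with probabilities of $O(N)=O(\log^2n)$ bits. An $n^{o(\log n)}$-time algorithm would decide the formula in time $2^{o(N)}$.

For Part 2, assume $\delta<1/2$ and let $m$ be a large constant. Then
$$n\le2^{2N/m}\,\mathrm{poly}(N),\qquad LM\le2^{(1+1/m)N}\,\mathrm{poly}(N).$$
A $(1+\epsilon)$-approximation with $\epsilon=1/(5L^2M^2)$ decides the formula. The total time would be
$$2^{O(N/m)+(1-2\delta)(1+1/m)N}\,\mathrm{poly}(N).$$
For $m$ large enough, independently of $q$, this is $O(2^{(1-\delta)N})$, which contradicts SETH.

For Part 3, let $\mathcal F$ be a family of $u$ subsets of $\{0,\ldots,b-1\}$. We decide whether it shatters $m\ge1$ points. We may assume $2^m\le u$, since otherwise it does not. For each $I\subseteq[m]$, let $K_I$ consist of the tuples $(d_1,\ldots,d_m)$ such that $\{i:d_i\in A\}=I$ for some $A\in\mathcal F$.

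Each $K_I$ is a union of at most $u$ boxes. A tuple lies in every $K_I$ exactly when it lists $m$ distinct points that $\mathcal F$ shatters. If some $K_I$ is empty, the answer is no. Otherwise Lemma 6 applies with $C=2^m$, and runs in polynomial time. □
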